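\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Choosing among $K$ Random-Walk Statistics without Mixing Assumptions:\\
Matching the Best Worst-Start Error Costs a Factor $K+\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An average over the $n$ users of an online social network can be estimated by many statistics, each a random-walk method on one of the network's graphs. Rules that choose among them by estimated variance can favor a walk that is trapped. We show how to choose from one arbitrary seed, with no assumption on mixing, connectivity or reversibility. Consider $K$ finite-state Markov samplers that are unbiased in stationarity after re-weighting and can be started at any visited node. Suppose that one of them has the following property from every starting state: with probability $1-\rho$, a run of length $B$ keeps its running error sum within $\varepsilon B$ and has total weight within a factor two of its nominal value. Given only $B$, our algorithm has error $O(\varepsilon)$ with probability at least $1-9\rho$, in any norm. It stops within $O(B(K+\log(n/\delta)))$ steps with probability at least $1-\delta$. The overhead is optimal, even for crawlers that read complete neighbor lists: for a $[0,1]$-valued property and $K\ge2$ re-weighted random walks, one of which has worst-start variance constant $v\ge1$, the minimax mean squared error with $M$ queries is $\Theta(v(K+\log n)/M)$ for large $n$ and $v(K+\log n)\le M\le n^{1/5}$. The results are theoretical and their absolute constants are large.
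\end{abstract}

\section{Introduction}

Online social networks (OSNs) are commonly measured by crawling. A crawler starts from a known user, follows links at random, and re-weights what it sees to estimate an average over all users \cite{practical}. An OSN usually offers several graphs on the same users, such as friendship and shared group membership \cite{multigraph}, and each graph supports several kinds of walk. Wang, Ma, Xu and Li \cite{wang} call one method on one graph a \emph{statistic}. They found that the best statistic depends on the property being measured. They proposed to estimate the asymptotic variance of each statistic in a pilot stage and to spend the rest of the budget on the apparent winner.

Their rule is justified for a fixed network as the budget tends to infinity. A real crawl sees a tiny part of the network, and social graphs can mix slowly \cite{mohaisen} or be disconnected \cite{multigraph}. A walk trapped in a homogeneous community gives a stable but wrong answer, and it looks like an excellent statistic. On the other hand, a walk need not mix to be useful: if all its communities have about the same average, it is accurate wherever it starts. Suppose that one walk steadily reports $1/3$ and another steadily reports $2/3$. \emph{Can a crawler find out which one to believe, and at what cost?}

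We answer this question up to constant factors, taking as benchmark the accuracy of each statistic from its worst starting state. The idea is to use the disagreement itself. Two statistics that disagree can be interleaved into a single walk. Within $O(\log n)$ run lengths, this walk leads one of them to a state where a fresh run contradicts its earlier report. The reason is that, as long as neither is contradicted, the walker's distribution spreads out at an exponential rate, which cannot continue in a population of $n$ users. This spreading accumulates over different pairs of statistics, so the costs $K$ and $\log n$ add instead of multiplying.

The paper makes three contributions.
\begin{itemize}
\item We design a two-stage algorithm for finite-state Markov statistics that are unbiased in stationarity and can be started at any visited node. With a budget of order $B(K+\log n)$, it matches the best worst-start accuracy at budget $B$, defined in (\ref{eq:good}), up to a constant factor (Theorem \ref{thm:main}). The statistics may be non-reversible or reducible, and may have different stationary distributions.
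\item We prove that both terms of the overhead are necessary for every crawler without uniform node sampling, already for simple random walks on regular graphs. This determines the minimax mean squared error for budgets between $v(K+\log n)$ and $n^{1/5}$, where $v$ is the worst-start variance constant of a good statistic (Theorem \ref{thm:minimax}).
\item We prove that dividing the budget among separate walks from one seed leaves a constant worst-case error, however large the budget is. A successful crawler must be able to follow paths that change graph $\Omega(\log n)$ times (Theorem \ref{thm:switch}).
\end{itemize}

Section \ref{sec:model} describes the statistics and Section \ref{sec:problem} states the problem. Section \ref{sec:framework} gives the algorithm and Section \ref{sec:lower} the lower bounds. Sections \ref{sec:related} and \ref{sec:conclusion} discuss earlier work and limitations. All proofs are in the Appendix. Logarithms are to base $2$, and $c,C$ denote positive absolute constants.

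\section{Unbiased Markov Statistics}\label{sec:model}

Let $\mathcal V$ be a set of $n$ users and let $\pi(x)=1/n$. A property is a map $f$ from $\mathcal V$ to a real normed space, and the target is $\bar f=\sum_x\pi(x)f(x)$. For example, indicator vectors with the $\ell_1$ norm make $\bar f$ a whole distribution.

Statistic $k$ consists of a Markov kernel $P_k$ on a finite set $\mathcal S_k$, a location $x(s)\in\mathcal V$ for each state $s$, and a raw weight $r_k(s)>0$. We write $f(s)$ for $f(x(s))$. A run $s_0,\dots,s_{B-1}$ gives the estimate
\[
\hat f_k(B)=\sum_{t<B}r_k(s_t)f(s_t)\Big/\sum_{t<B}r_k(s_t).
\]
We assume that every statistic is \emph{unbiased in stationarity}. This means that $P_k$ has a stationary distribution $\pi_k>0$ and that some constant multiple $\omega_k$ of $r_k$ satisfies
\begin{equation}\label{eq:unbiased}
\sum_{s:\,x(s)=x}\pi_k(s)\,\omega_k(s)=\pi(x)\qquad\text{for all }x\in\mathcal V .
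\end{equation}
The crawler observes $f$ and $r_k$, but does not know the ratio $\omega_k/r_k$. A step of $P_k$ costs one unit. We also assume that the crawler can \emph{start} statistic $k$ at any visited node $x$. That is, it can draw a state located at $x$ with probability $\pi_k(s)\omega_k(s)/\pi(x)$. When $\mathcal S_k=\mathcal V$, this just places the walker at $x$.

The following methods satisfy these assumptions on any undirected graph with positive degrees $d(x)$.
\begin{itemize}
\item The simple random walk with re-weighting (RWRW) has $r=1/d$, and the Metropolis--Hastings walk has $r=1$ \cite{practical}.
\item The walk with uniform restarts \cite{restarts} has $r=1/(d+\alpha)$. We count a jump as one step.
\item The non-backtracking walk \cite{lee} has the directed edges as states. An edge is located at its head $x$ and has $r=1/d(x)$. The walk is started at $x$ by choosing a uniform edge into $x$.
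\end{itemize}

\section{Selection Problem}\label{sec:problem}

For a run of statistic $k$, define the running error sum and the total weight by
\[
U(m)=\sum_{t<m}\omega_k(s_t)\,(f(s_t)-\bar f),\qquad W(m)=\sum_{t<m}\omega_k(s_t).
\]
Then $\hat f_k(m)-\bar f=U(m)/W(m)$, and $\E W(m)=m$ in stationarity. We call a run of length $B$ \emph{$\varepsilon$-good} if
\begin{equation}\label{eq:good}
\max_{m\le B}\|U(m)\|\le\varepsilon B\qquad\text{and}\qquad B/2\le W(B)\le 2B .
\end{equation}
An $\varepsilon$-good run has error at most $2\varepsilon$. The second condition is automatic when the weights are constant. Our benchmark is
\[
\rho_k(\varepsilon,B)=\max_{s\in\mathcal S_k}\ \PP(\text{the run is not $\varepsilon$-good}\mid s_0=s).
\]
This is a finite-budget counterpart of the asymptotic variance $\sigma_k^2$ used in \cite{wang}. For real $f$ and irreducible $P_k$ with $\sigma_k>0$, the functional central limit theorem \cite[Ch.~17]{meyn} says that $U(\lfloor Bt\rfloor)/(\sigma_k\sqrt B)$ converges to a standard Brownian motion $(Z_t)$ from every start. Hence
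\begin{equation}\label{eq:fclt}
\lim_{B\to\infty}\rho_k\big(u\sigma_k/\sqrt B,\,B\big)=\PP\Big(\max_{t\le1}|Z_t|>u\Big).
\end{equation}

The \emph{selection problem} is to estimate $\bar f$ from an arbitrary seed with error $O(\varepsilon)$ whenever $\rho_k(\varepsilon,B)$ is small for some $k$. Neither $k$ nor $\varepsilon$ is known, and the other statistics may be arbitrarily inaccurate.

Accuracy from the seed and from almost all other nodes would not be enough. Let the seed have value $0$ and lie in a triangle of one graph with values $(0,0,1)$ and in a triangle of another with values $(0,1,1)$. Leave all other nodes isolated, and add loops to make both graphs regular. Give the $n-5$ unreachable nodes the value $k/3$, where $k\in\{1,2\}$. The walk on graph $k$ then has error $O(B^{-1/2}+1/n)$ from all but two nodes, yet no crawler can learn $k$.

\section{Two-Stage Cross-Examination Framework}\label{sec:framework}

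As in \cite{wang}, the first stage is a pilot. Each statistic makes one run of length $B$ from the seed. We record its \emph{claim} $\mu_k=\hat f_k(B)$ and its normalized weights
\[
\hat\omega_k(s)=B\,r_k(s)\Big/\sum_{t<B}r_k(s_t).
\]
The second stage examines the claims in pairs. We first describe one round and then the whole algorithm.

\subsection{Examining a Pair of Statistics}

Let $i,j$ be statistics with $\Delta=\|\mu_j-\mu_i\|>0$. Choose a linear functional $\phi$ of norm one with $\phi(\mu_j-\mu_i)=\Delta$; for real $f$ this is a sign. Put
\[
\tau=\Delta/2,\qquad h=\tau B,\qquad \eta=1/512,
\]
\[
F_i(x)=\phi(f(x)-\mu_i)-\tau/2,\qquad F_j(x)=\phi(\mu_j-f(x))-\tau/2,\qquad g_k(s)=\hat\omega_k(s)F_k(x(s)).
\]
Each of the two statistics claims that its own function $F_k$ has a negative average. They cannot both be right, because
\begin{equation}\label{eq:sum}
F_i(x)+F_j(x)=\tau\qquad\text{for every }x .
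\end{equation}

The \emph{buffered walk} has a state $(k,s,H)$, where $k\in\{i,j\}$ is the active statistic, $s\in\mathcal S_k$, and $H>0$ is the content of a buffer. Write $a^\pm=\max(\pm a,0)$. The walk uses two operations.
\begin{itemize}
\item \emph{Launch at $x$.} Choose $k\in\{i,j\}$ with probability proportional to $F_k(x)^+$. Start statistic $k$ at $x$ to obtain $s$. Draw $H$ uniformly from $(0,g_k(s))$.
\item \emph{Step from $(k,s,H)$.} Draw $s'$ from $P_k(s,\cdot)$. If $H+g_k(s')>0$, move to $(k,s',H+g_k(s'))$. Otherwise launch at $x(s')$.
\end{itemize}
Thus a statistic stays active until it has emptied the buffer. A \emph{round} from node $x$ proceeds as follows.
\begin{enumerate}
\item Draw $\theta$ uniformly from $\{0,\dots,512B-1\}$ and launch at $x$ at time $0$. Stop at time $\theta$ or at the first time that $H>h$, whichever is earlier. Let $(k,s,H)$ be the final state.
\item Make a fresh run $s_0=s,s_1,\dots,s_{B-1}$ of statistic $k$ alone. It \emph{passes} if
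\begin{equation}\label{eq:test}
\sum_{t<B}\hat\omega_k(s_t)\ge \frac B4\qquad\text{and}\qquad\sum_{t=a}^{b}g_k(s_t)\le\eta h\quad\text{for all }0\le a\le b<B .
\end{equation}
\item If the run passes, choose $t$ with probability proportional to $\hat\omega_k(s_t)$ and move to $x(s_t)$. Otherwise give statistic $k$ a \emph{strike} and return to $x$.
\end{enumerate}

\begin{lemma}\label{lem:spread}
Fix any pilot results with $\mu_i\ne\mu_j$. Let $Q(x,y)$ be the probability that a round from $x$ passes and ends at $y$. Then
\[
\sum_x\pi(x)Q(x,y)\le\pi(y)/32\qquad\text{for every }y\in\mathcal V .
\]
\end{lemma}

Lemma \ref{lem:spread} is the key step, and it assumes nothing about the accuracy of either statistic. A round from a particular node may well pass with probability one. However, each pass divides the largest probability of being at any one node by $32$. A long sequence of passes therefore needs exponentially many nodes.

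\subsection{The Algorithm and Its Performance}

Algorithm \ref{alg} always examines the two surviving claims that are farthest apart. We take this order from the density selection rule of Mahalanabis and \v{S}tefankovi\v{c} \cite{mahalanabis}. It removes the need to know $\varepsilon$: an accurate statistic is likely to be removed only when all surviving claims are already close to its own.

\begin{algorithm}[h]
\caption{Two-Stage Cross-Examination $(B)$}\label{alg}
\begin{algorithmic}[1]
\STATE run the pilot; set $\mathcal K\leftarrow\{1,\dots,K\}$ and $x\leftarrow$ the seed;
\WHILE{the claims $\mu_k$, $k\in\mathcal K$, are not all equal}
\STATE choose $i,j\in\mathcal K$ maximizing $\|\mu_j-\mu_i\|$, breaking ties and choosing $\phi$ by fixed rules;
\STATE play one round for $i,j$ from $x$, and update $x$;
\STATE if $k$ was struck and its strikes number at least $1/8$ of all rounds in which it took part, remove $k$ from $\mathcal K$;
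\ENDWHILE
\STATE return the common claim $\hat f$ of the survivors.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any $K$ statistics as in Section \ref{sec:model}, any property $f$, any seed and any integer $B\ge1$.
\begin{enumerate}
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm \ref{alg} stops after at most $\max\{4K,\log(n/\delta)\}$ rounds. The pilot costs at most $KB$ steps and each round at most $513B$ steps.
\item For every $\varepsilon>0$,
\[
\PP\big(\|\hat f-\bar f\|>4100\,\varepsilon\big)\le 9\min_k\rho_k(\varepsilon,B).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} bounds the whole error distribution by the benchmark of the best statistic. The overhead does not depend on $B$, the degrees, any mixing time or the dimension of $f$. The algorithm does not need to know $n$. Under a hard budget $M$ and a known bound $n$, one can set $T=\lceil\max\{4K,\log(n/\delta)\}\rceil$ and $B=\lfloor M/(514T)\rfloor$, and return any surviving claim after $T$ rounds. This adds at most $\delta$ to the failure probability.

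The proof uses $n$ only through the fact that the seed's distribution is at most $n\pi$. If the second stage can start from one uniform node drawn independently of the pilot, $n$ may be replaced by $1$. For the same reason the theorem holds for any positive target distribution $\pi$, with $n$ replaced by $1/\pi(\text{seed})$.

\subsection{Retaining Asymptotic Efficiency}

When all walks mix well, the rule of \cite{wang} has much better constants. Algorithm \ref{alg} can then serve as a safeguard for it. For real $f$, compute from the pilot runs
\[
R=\min_k\ \max_{m\le B}\ \Big|\sum_{t<m}r_k(s_t)(f(s_t)-\mu_k)\Big|\Big/\sum_{t<B}r_k(s_t).
\]
Given any other estimator $\tilde f$, let $f^\circ$ be the point of $[\hat f-AR,\ \hat f+AR]$ closest to $\tilde f$.

\begin{corollary}\label{cor}
For every $K$ and $\gamma\in(0,1)$ there is $A=A(K,\gamma)$ with the following properties.
\begin{enumerate}
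\item For every real $f$ and $\varepsilon>0$, $\PP(|f^\circ-\bar f|>(4100+4A)\varepsilon)\le10\min_k\rho_k(\varepsilon,B)$.
\item Suppose that all $P_k$ are irreducible with $\sigma_k>0$, and that $\sqrt B(\tilde f-\bar f)$ converges in distribution to a centered normal law of variance at most $\min_k\sigma_k^2$. Then $\limsup_{B\to\infty}\PP(f^\circ\ne\tilde f)\le\gamma$.
\end{enumerate}
\end{corollary}

One may thus spend a small fixed fraction of the budget on Algorithm \ref{alg} and the rest on an asymptotically efficient estimator. That estimator gains a finite-budget guarantee, and in the limit it is left unchanged with probability at least $1-\gamma$.

\section{Optimality of the Overhead}\label{sec:lower}

For the lower bounds we allow more powerful crawlers. A crawler is given the name of a seed and may query any node whose name it has seen. A query reveals the node's property and its complete neighbor lists in all $K$ graphs. Adaptivity, randomness and computation are unrestricted, but uniform node sampling is not available.

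Let $\mathcal N(n,K,v)$ be the following class of instances. An instance has at most $n$ nodes, a seed, a property $f$ with values in $[0,1]$, and $K$ simple undirected graphs without isolated nodes. For at least one of the graphs, RWRW satisfies
\begin{equation}\label{eq:class}
\E_x U(m)^2\le vm\quad\text{and}\quad\E_x(W(m)-m)^2\le vm\qquad\text{for all nodes $x$ and all }m\ge1 .
\end{equation}
We call $v$ a worst-start variance constant of that statistic. A crawler that is told the graph attains mean squared error at most $8v/M$ with $M$ queries, as one sees by splitting on the event $W(M)\ge M/2$.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C,n_0$ such that, whenever $n\ge n_0$, $K\ge2$, $v\ge1$ and $v(K+\log n)\le M\le n^{1/5}$,
\[
c\,\frac{v(K+\log n)}{M}\ \le\ \inf\ \sup_{\mathcal N(n,K,v)}\E(\hat f-\bar f)^2\ \le\ C\,\frac{v(K+\log n)}{M}.
\]
The infimum is over all crawlers that make at most $M$ queries. The upper bound is attained without knowledge of $v$, and the lower bound holds already for regular graphs.
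\end{theorem}

The two terms have different sources. The term $K$ is the cost of finding the one graph that leaves the seed's region. The term $\log n$ is present even for two graphs. It is the cost of crossing a region in which both statistics are self-consistent but disagree. The same construction shows that interleaving the graphs is unavoidable.

\begin{theorem}\label{thm:switch}
Let $n\ge n_0$. Suppose that a crawler only queries nodes joined to the seed by a path that changes graph fewer than $\log n-10$ times. Then its worst-case mean squared error on $\mathcal N(n,2,1)$ is at least an absolute constant $c>0$, whatever its budget.
\end{theorem}

Theorem \ref{thm:switch} applies to every two-stage or bandit allocation whose walks start at the seed and stay in their own graphs. It does not apply when uniform starts are available, as they were in the experiments of \cite{wang}.

\section{Related Work}\label{sec:related}

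\emph{Combining samplers.} The closest work is \cite{wang}, from which we take the problem and the pilot stage. Neufeld et al.\ \cite{neufeld} reduce the choice among unbiased estimators to a bandit problem and obtain finite-budget guarantees, for estimators that produce independent samples. Shaloudegi and Gy\"orgy \cite{shaloudegi} allocate among Markov chain samplers using a kernel Stein discrepancy, which relies on a known unnormalized target density. Gjoka et al.\ \cite{multigraph} introduced walks on the union of the graphs. For reversible chains with a common stationary law, averaging the kernels loses at most a factor $K$ in the spectral gap, and an arbitrary start adds $\log n$ to the exponent of standard tail bounds \cite{gillman}. That route multiplies the two costs and needs a spectral gap.

\emph{Accuracy and mixing.} Chierichetti and Haddadan \cite{chierichetti} determine the query complexity of estimating an average on one graph in terms of its mixing time and average degree. Rabinovich et al.\ \cite{rabinovich} show that the average of a particular function can concentrate from every start long before the chain mixes. This is the situation that our benchmark describes. Checking mixing from a single run can require a number of steps at least linear in $n$ \cite{hsu}. Comparing several runs \cite{gelman} detects disagreement, but it can miss an error shared by all runs \cite{smola}. Aldous and Bandyopadhyay \cite{aldous} obtain valid confidence intervals without a mixing bound by starting from exact samples. We do not certify that any statistic is accurate. We show that it is possible to compete with one that is.

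\emph{Sources of the techniques.} The buffer is a cumulative sum in the sense of Page \cite{page}, and its stationary version is built by the monotone iteration of Loynes \cite{loynes}. Moving mass to the first time that a running sum vanishes is the idea behind the extra head schemes of Liggett \cite{liggett} and Holroyd and Peres \cite{holroyd}. The principle that a failure of mass transport forces exponential growth appears in work of Benjamini and Curien \cite{benjamini}. The elimination order is from \cite{mahalanabis}, and the lower bound in $K$ uses the generic group argument of Shoup \cite{shoup}. To our knowledge, the buffered walk, Lemma \ref{lem:spread} and the rate $K+\log n$ are new.

\section{Conclusions}\label{sec:conclusion}

A crawler with one arbitrary seed can match the best worst-start accuracy among $K$ unbiased Markov statistics, up to a constant factor, by spending $O(K+\log n)$ times the budget. No crawler can do better in general. The guarantee has limits. It needs one statistic that is accurate from every state, and it needs all statistics to satisfy (\ref{eq:unbiased}) and to be restartable. This excludes breadth-first search, and it excludes frontier sampling \cite{frontier} unless fresh uniform nodes are supplied at each start. We have not optimized the constants or evaluated the algorithm on data.

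\appendix

\noindent\textbf{Proof of Lemma \ref{lem:spread}:}
Start the round from a node with law $\pi$. Write $\hat\omega_k=\zeta_k\omega_k$, where $\zeta_k>0$ is fixed by the pilot, and put $m_k=\pi_k/\zeta_k$. The measure $m_k$ is invariant for $P_k$, and (\ref{eq:unbiased}) gives
\begin{equation}\label{eq:m}
\sum_{s:\,x(s)=x}m_k(s)\,\hat\omega_k(s)=\pi(x).
\end{equation}

\emph{Step 1: occupation of the buffered walk.} Let $\Lambda$ be the measure $m_k(s)\,dH$ on the states $(k,s,H)$ with $H>0$, and let $\mathcal D=\{0<H<g_k(s)\}$. Let $\mathsf T$ be the step kernel and $\mathsf L_x$ the law of a launch at $x$. The initial law is $\nu=\sum_x\pi(x)\mathsf L_x$. By (\ref{eq:sum}),
\[
\kappa(x):=F_i(x)^++F_j(x)^+=\tau+F_i(x)^-+F_j(x)^- .
\]
The law $\mathsf L_x$ is supported on the part of $\mathcal D$ located at $x$. Its density there with respect to $\Lambda$ is
\[
\frac{F_k(x)}{\kappa(x)}\cdot\frac{m_k(s)\hat\omega_k(s)}{\pi(x)}\cdot\frac1{g_k(s)}\cdot\frac1{m_k(s)}=\frac1{\kappa(x)\pi(x)} .
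\]
Hence $\sum_x\pi(x)\kappa(x)\mathsf L_x=\Lambda|_{\mathcal D}$.

Now apply one step to $\Lambda$. Replacing $s$ by $s'$ preserves $\Lambda$. Adding $g_k(s')$ to $H$ then produces $\Lambda$ restricted to $\{H>g_k(s')^+\}$, which is $\Lambda|_{\mathcal D^c}$. It also sends mass $m_k(s')g_k(s')^-$ to a new launch. By (\ref{eq:m}), the total mass launched at $x$ is $\pi(x)(\kappa(x)-\tau)$. Therefore $\Lambda=\tau\nu+\Lambda\mathsf T$. Iterating this identity gives
\begin{equation}\label{eq:occ}
\tau\sum_{t\ge0}\nu\mathsf T^t\le\Lambda .
\end{equation}

From now on fix $k\in\{i,j\}$ and drop it from the notation. A round can stop with $H\le h$ only at time $\theta$. By (\ref{eq:occ}),
\begin{equation}\label{eq:timeout}
\PP(\text{stop at $(k,s)$ with }H\le h)\le\frac{h\,m(s)}{512B\,\tau}=\eta\,m(s).
\end{equation}

\emph{Step 2: stopping by overflow.} Let $(s_t)_{t\in\mathbb Z}$ be a two-sided stationary run of statistic $k$ with marginal $\pi_k$. Define
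\[
q_t^{(0)}=h,\qquad q_t^{(l+1)}=\min\big\{h,\ (q^{(l)}_{t-1}+g(s_t))^+\big\}.
\]
The recursion is monotone and $q^{(1)}_t\le q^{(0)}_t$, so $q_t^{(l)}$ decreases to a limit $q_t\in[0,h]$. The limit is a stationary function of $(s_u)_{u\le t}$ and satisfies $q_t=\min\{h,(q_{t-1}+g(s_t))^+\}$. Define the overflow $o_t=(q_{t-1}+g(s_t)-h)^+$. We claim that
\begin{equation}\label{eq:overflow}
\PP(\text{stop at $(k,s)$ with }H>h)\le m(s)\,\E[o_0\mid s_0=s]/\tau .
\end{equation}

Ignore $\theta$, and let $\Gamma$ be the expected occupation measure of the buffered walk up to and including the first time that $H>h$. Then $\Gamma=\nu+(\Gamma|_{H\le h})\mathsf T$. By (\ref{eq:occ}), $\tau\Gamma$ has a density $\psi\le1$ with respect to $\Lambda$. Launches land only in $\mathcal D$, so for almost every $H>g(s)^+$,
\begin{equation}\label{eq:rec}
m(s)\psi(s,H)=\sum_{s'}m(s')P(s',s)\,\psi(s',H-g(s))\,\one\{H-g(s)\le h\}.
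\end{equation}
We prove by induction on $l$ that, almost everywhere,
\begin{align}
\psi(s,H)\,\one\{H\le h\}&\le\PP\big(q_0^{(l)}\ge H\mid s_0=s\big),\label{eq:I}\\
\psi(s,H)&\le\PP\big(q_{-1}^{(l)}+g(s_0)\ge H\mid s_0=s\big).\label{eq:II}
\end{align}
Inequality (\ref{eq:I}) holds for $l=0$. Assume it for some $l$. For $H\le g(s)$, the right side of (\ref{eq:II}) is $1$. For $H>g(s)^+$, (\ref{eq:II}) follows from (\ref{eq:rec}) and (\ref{eq:I}), because $q_{-1}^{(l)}$ and $s_0$ are independent given $s_{-1}$. Restricting (\ref{eq:II}) to $H\le h$ gives (\ref{eq:I}) for $l+1$. Finally, let $l\to\infty$ in (\ref{eq:II}) and integrate over $H>h$. This proves (\ref{eq:overflow}).

\emph{Step 3: little overflow precedes a passing test.} Let $A_t$ be the event that $s_t,\dots,s_{t+B-1}$ passes (\ref{eq:test}). On every path,
\begin{equation}\label{eq:path}
\sum_{t=1-B}^{0}o_t\one_{A_t}\le\eta h .
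\end{equation}
To see this, suppose that the sum is positive, and let $a$ and $b$ be the first and last indices of a positive term. Since $A_a$ holds, the sum of $g(s_t)$ over any subinterval of $[a,b]$ is at most $\eta h$. Also $q_b=h$. If $q_u=0$ for some $u\in[a,b)$, take the last such $u$. Then $h=q_b\le\sum_{t=u+1}^bg(s_t)\le\eta h$, a contradiction. So $q_t>0$ throughout $[a,b]$, and there $o_t=q_{t-1}+g(s_t)-q_t$. Summing gives
\[
\sum_{t=a}^bo_t=q_{a-1}-h+\sum_{t=a}^bg(s_t)\le\eta h .
\]

\emph{Step 4: the final position.} A passing test selects index $t$ with probability at most $4\hat\omega(s_t)/B$. The past and the future of the stationary run are independent given $s_0$. By (\ref{eq:timeout}) and (\ref{eq:overflow}), the probability that the round tests statistic $k$, passes and ends at $y$ is therefore at most
\[
\frac4{B\zeta}\,\E\Big[\big(\eta+o_0/\tau\big)\one_{A_0}\sum_{t=0}^{B-1}\hat\omega(s_t)\one\{x(s_t)=y\}\Big]
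=\frac4{B\zeta}\,\E\Big[\hat\omega(s_0)\one\{x(s_0)=y\}\sum_{t=1-B}^{0}\big(\eta+o_t/\tau\big)\one_{A_t}\Big].
\]
The equality uses stationarity. By (\ref{eq:path}), the last sum is at most $\eta B+\eta h/\tau=2\eta B$. By (\ref{eq:m}), the whole expression is at most $8\eta\pi(y)$. Adding the contributions of $i$ and $j$ gives $16\eta\pi(y)=\pi(y)/32$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\emph{Part 1.} The step counts follow from the description. Condition on the pilot. A round has three possible outcomes: a pass, a strike for the first statistic, or a strike for the second. The pair examined in a round is determined by the earlier outcomes.

Fix a word of $T$ outcomes that contains $p$ passes. Follow the sub-probability measure of the current node on the event that the outcomes so far agree with this word. Initially it is at most $n\pi$. A strike does not increase it, since the walker returns to its node. A pass divides the bound by $32$, by Lemma \ref{lem:spread}. So the word occurs with probability at most $n32^{-p}$.

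By the removal rule, a statistic that has taken part in $r$ rounds has at most $r/8+1$ strikes. After $T\ge4K$ rounds there are thus at most $2T/8+K\le T/2$ strikes, so $p\ge T/2$. Consequently
\[
\PP(\text{at least $T$ rounds are played})\le n\sum_{\text{words}}32^{-p}\,64^{\,p-T/2}=n\,8^{-T}(2+1+1)^T=n2^{-T}.
\]
Take $T=\lceil\max\{4K,\log(n/\delta)\}\rceil$.

\emph{Part 2.} Fix $k$ and $\varepsilon$, and put $\rho=\rho_k(\varepsilon,B)$. With probability at least $1-\rho$, the pilot run of $k$ is $\varepsilon$-good. Condition on such a pilot. Then $\|\mu_k-\bar f\|\le2\varepsilon$, and $\hat\omega_k=\zeta_k\omega_k$ with $\zeta_k\in[1/2,2]$.

Consider a round that involves $k$ and has $\Delta\ge4096\varepsilon$. Since $\tau/2\ge2\varepsilon$, we have $F_k\le\phi(f-\bar f)$ if $k=i$, and $F_k\le-\phi(f-\bar f)$ if $k=j$. In an $\varepsilon$-good test run of $k$, every interval sum of $g_k$ is therefore at most
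\[
2\zeta_k\max_{m\le B}\|U(m)\|\le4\varepsilon B\le\eta h,
\]
and the total weight is at least $B/4$. Such a run passes. The test run is fresh, so $k$ is struck in this round with conditional probability at most $\rho$.

Let $\xi_r$ indicate that $k$ takes part in an $r$-th round, that this round has $\Delta\ge4096\varepsilon$, and that $k$ is struck in it. Given the earlier indicators, $\xi_r=1$ with probability at most $\rho$. Hence $(\xi_r)$ can be coupled below independent Bernoulli$(\rho)$ variables. The running averages of the latter form a reverse martingale with mean $\rho$. Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\PP(\xi_1+\dots+\xi_r\ge r/8\text{ for some }r\ge1)\le8\rho .
\end{equation}
Suppose that $\|\hat f-\bar f\|>4100\varepsilon$. Then $\|\hat f-\mu_k\|>4096\varepsilon$, so $k$ was removed. In every round involving $k$, both $\mu_k$ and $\hat f$ were surviving claims, so $\Delta>4096\varepsilon$. All strikes of $k$ are thus counted by $(\xi_r)$, and its removal implies the event in (\ref{eq:doob}). The total failure probability is at most $\rho+8\rho$. \hfill$\square$

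\medskip
\noindent\textbf{Proof of Corollary \ref{cor}:}
The $k$-th term in the definition of $R$ equals
\[
\max_{m\le B}\big|U(m)-U(B)W(m)/W(B)\big|\big/W(B).
\]
It is at most $4\varepsilon$ for an $\varepsilon$-good pilot run. Together with Theorem \ref{thm:main}, this proves Part 1.

For Part 2, put $\sigma=\min_k\sigma_k$. By Theorem \ref{thm:main}, (\ref{eq:fclt}) and the assumption on $\tilde f$, there is $u=u(\gamma)$ with $\limsup\PP(\sqrt B\,|\hat f-\tilde f|>u\sigma)\le\gamma/2$. By the functional central limit theorem and the ergodic theorem, $\sqrt B$ times the $k$-th term converges in law to $\sigma_kY$. Here $Y=\max_{t\le1}|Z_t-tZ_1|$ is almost surely positive. Choose $a>0$ with $K\,\PP(Y\le a)\le\gamma/2$. Then $\limsup\PP(\sqrt B\,R\le a\sigma)\le\gamma/2$, and $A=u/a$ suffices. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}:}
\emph{Upper bound.} Use the hard-budget version of Algorithm \ref{alg} with the $K$ RWRW statistics and $\delta=1/n$. If $B=0$, the bound is trivial because errors are at most $1$. Otherwise let $k$ satisfy (\ref{eq:class}), and put $a=\sqrt{vB}$. From every start, $\E|U(m)|\le a$ for $m\le B$. Taking $m=1$ shows that each increment of $U$ is at most $a$ in absolute value.

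Let $m_0$ be the first $m$ with $|U(m)|>8a$. Given $m_0\le B$, the Markov property and Markov's inequality give $|U(B)-U(m_0)|\le2a$ with probability at least $1/2$. Hence $\PP(m_0\le B)\le2\PP(|U(B)|>6a)\le1/3$. Since $|U(m_0)|\le9a$, restarting at $m_0$ gives $\PP(\max_{m\le B}|U(m)|>9la)\le3^{-l}$ for every integer $l\ge1$. By Chebyshev's inequality, $W(B)\notin[B/2,2B]$ with probability at most $4v/B$. Theorem \ref{thm:main} now yields
\[
\PP\big(|\hat f-\bar f|>36900\,l\sqrt{v/B}\big)\le9\cdot3^{-l}+36v/B+1/n .
\]
Integrating over errors in $[0,1]$ gives mean squared error at most $Cv/B+1/n$. This is $O(v(K+\log n)/M)$, because $M\le n$.

\emph{Two facts for the lower bounds.} First, on a regular graph $W(m)=m$. Suppose that $|f-\bar f|\le\lambda$ and $|\E_xU(m)|\le A$ for all $x$ and $m$. Writing $e_t=f(s_t)-\bar f$, we have $U(m)^2\le2\sum_{t<m}e_t\sum_{t\le u<m}e_u$. The Markov property then gives
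\begin{equation}\label{eq:var}
\E_xU(m)^2\le2\lambda Am .
\end{equation}
Second, consider a random pair of instances whose means differ by $\gamma$. Suppose that, under some coupling, with probability at least $1/2$ both instances lie in the class and the crawler returns the same estimate on both. On that event the two squared errors sum to at least $\gamma^2/2$. So the worst-case mean squared error is at least $\gamma^2/8$. It suffices to prove the bounds $cv\log n/M$ and $cvK/M$ separately.

\emph{The term $\log n$.} Let $L=\lfloor\frac12\log n\rfloor$. We arrange \emph{communities}, each labeled $0$ or $1$, into triangles of types $1$ and $2$. A triangle of type $k$ always contains exactly $k$ labels equal to $1$. Any community can be completed to a triangle of either type by adding two new communities with suitable labels. The new communities have depth one greater than the old one.

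Begin with a root at depth $0$, and attach a triangle of each type to it. To every community at depths $1,\dots,L-1$, attach a triangle of the type it lacks, and call this its \emph{outward} type. For $k\in\{1,2\}$, form instance $k$ by also attaching a triangle of type $k$ to every community of depth $L$ that lacks one. There are at most $2^{L+3}$ communities. In instance $k$, the triangles of type $k$ partition them. In either instance, let $\chi_k$ be the permutation that rotates each triangle of type $k$ and fixes all other communities.

Replace each community by a copy of the torus $(\mathbb Z/r\mathbb Z)^3$ with $r\ge3$. Choose $b=r^3$ so that $16M/(L-1)\le b\le CM/L$. The number of nodes is at most $8\sqrt n\,b\le n$ for large $n$. For each community $z$ and type $k$, choose an independent uniform oriented torus edge $(u_{z,k},w_{z,k})$, called a \emph{port}. Graph $G_k$ consists of the tori with their type-$k$ ports deleted, together with the edges joining $u_{z,k}$ to $w_{\chi_k(z),k}$. It is simple and $6$-regular. Let $G_3,\dots,G_K$ equal $G_1$. The property is $\lambda$ times the community's label, and the seed lies in the root. We use the same names, rotations and ports in the two instances wherever both are defined. Queries at depth less than $L$ then have the same answers in both.

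In instance $k$, every component of $G_k$ consists of three tori and has average $\bar f=k\lambda/3$. Hitting times in the three-dimensional torus are $O(b)$, and a commute time equals twice the number of edges times the effective resistance \cite[Ch.~10]{levin}. So resistances in the torus are bounded. Each edge lies on a $4$-cycle, so deleting one edge increases resistances by at most a factor $4$. Hitting times in a component of $G_k$ are therefore at most $Cb$.

Fix a node in each component, and let $\Phi(x)$ be the expected sum of $f-\bar f$ from $x$ before that node is hit. Then $|\Phi|\le C\lambda b$. The identity $\Phi-P_k\Phi=f-\bar f$ holds away from the fixed node. It also holds there, because both sides sum to zero over the component. Thus $|\E_xU(m)|\le2C\lambda b$. By (\ref{eq:var}), both instances belong to the class if $\lambda^2=\min\{1,v/(4Cb)\}$. This value is at least $cv\log n/M$.

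Say that a port is \emph{found} when one of its endpoints is queried. To query a node at depth $L$, the crawler must find an outward port at each of the depths $1,\dots,L-1$. Until the outward port of $z$ is found, no node behind it can be queried. That port is therefore conditionally uniform among the edges of $z$ with no queried endpoint. If fewer than $b/4$ nodes of $z$ have been queried, at least $3b/2$ such edges remain, and the next query finds the port with probability at most $4/b$. At most $4M/b$ communities receive $b/4$ queries or more. The expected number of outward ports found is hence at most $8M/b\le(L-1)/2$. With probability at least $1/2$, the crawler never queries depth $L$ and returns the same estimate on both instances. Their means differ by $\lambda/3$, so its worst-case error is at least $\lambda^2/72$.

\emph{The term $K$.} Now let $b=\lceil8M/K\rceil$ and $D=Kb$, so that $8M\le D\le9M$. Choose a prime $p$ between $4(1+2DM)^2$ and $8(1+2DM)^2$. Then $2p\le CM^4\le n$ for large $n$. Draw $a_1,\dots,a_D\in\mathbb Z_p$ and $J\in\{1,\dots,D\}$ independently and uniformly. The nodes are the elements of $\mathbb Z_p\times\mathbb Z_2$, named by a uniform bijection with $\{1,\dots,2p\}$. The seed is $(0,0)$. Split $\{1,\dots,D\}$ into $K$ blocks of size $b$. Let $G_k$ be the Cayley graph with generators $\pm(a_l,\one\{l=J\})$ for $l$ in block $k$. If $0$ and the elements $\pm a_l$ are all distinct, every $G_k$ is simple and $2b$-regular.

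The two instances have the properties $f\equiv0$ and $f(z,e)=\lambda e$, where $e\in\{0,1\}$. On the graph whose block contains $J$, the walk flips $e$ with probability $1/b$ at each step. In the second instance this gives $|\E_xU(m)|\le(\lambda/2)\sum_{t\ge0}(1-2/b)^t=\lambda b/4$. By (\ref{eq:var}), both instances belong to the class if the elements above are distinct and $\lambda^2=\min\{1,v/b\}$. This value is at least $vK/(9M)$.

We may assume that the crawler queries the seed. Run it first on the lattice $\mathbb Z^D$, with $f\equiv0$, with graph $k$ using the coordinate directions of block $k$, and with names drawn from $\{1,\dots,2p\}$ without replacement. This execution is independent of $(a_l)$ and $J$. It sees at most $1+2DM$ lattice points, all with coordinates in $[-M,M]$. Two distinct such points have the same value of $\sum_lu_la_l$ with probability $1/p$. So some pair collides with probability at most $1/8$. Each queried point other than the origin is adjacent to an earlier queried point. The queried points are therefore supported on at most $M$ coordinates in total, and $J$ is among these with probability at most $M/D\le1/8$.

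Outside these two events, the map $u\mapsto(\sum_lu_la_l,\ u_J\bmod2)$ is injective on the points seen. The elements $0$ and $\pm a_l$ are distinct, and every queried point has $e=0$. By revealing the random names as they are needed, we can couple both real executions to agree with the lattice execution on this event, which has probability at least $3/4$. The means differ by $\lambda/2$, so the worst-case error is at least $\lambda^2/32$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:switch}:}
Use the two instances built from triangles above, with $b=27$, $v=1$ and $L=\lfloor\log n\rfloor-8$. They have at most $27\cdot2^{L+3}\le n$ nodes, and $\lambda$ is an absolute constant. A path from the seed to depth $L$ crosses $L$ triangles of alternating types. It therefore changes graph at least $L-1>\log n-10$ times. So the crawler never queries depth $L$, and it behaves identically on the two instances. Their means differ by $\lambda/3$. \hfill$\square$

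\end{document}
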